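# How Much Adaptivity Is Needed to Use Heuristics for Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neel, Roth and Wu showed that a class with a separator set of size $m$ can be minimized privately with one call to a non-private optimization oracle. They obtained error $\tilde O(m^2/\varepsilon n)$ with Laplace noise, stated error $\tilde O(m^{3/2}/\varepsilon n)$ with Gaussian noise, and asked whether the error $O(m/\varepsilon n)$ of the exponential mechanism is attainable. We show that the answer depends on adaptivity. Every $(\varepsilon,\delta)$-differentially private black-box algorithm that makes polynomially many, arbitrarily weighted oracle calls in $r$ rounds has error
$$\tilde\Omega\left(\frac{m^{1+1/(2^r-1)}}{\varepsilon n}\right).$$
The Laplace algorithm is therefore optimal among non-adaptive algorithms up to logarithmic factors, even under approximate privacy, and matching the exponential mechanism requires $(1-o(1))\log\log m$ rounds. The case $r=1$ contradicts the stated guarantee of the Gaussian algorithm, and we show directly that this algorithm is not private on parities. Finally, $O(1/\tau)$ rounds suffice for error $\tilde O(m^{1+\tau}/\varepsilon n)$. So the best exponent tends to 1 as rounds are added, but no fixed number of rounds attains it.

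## 1 Introduction

The exponential mechanism [MT07, KLNRS08] privately minimizes empirical risk over a class of $2^m$ hypotheses with error $O(m/\varepsilon n)$, but it inspects every hypothesis. Neel, Roth and Wu [NRW19] proposed handing the hard part of the computation to an existing non-private solver, modeled as an oracle. Their algorithm, Report Separator-Perturbed Min (RSPM), applies when the hypotheses are determined by their values on $m$ known points. It appends those points to the dataset with random weights and runs the solver once.

How much accuracy does this simple use of the solver give up? There appears to be a lot of room for improvement. One could change the noise distribution, reweight or subsample the records, solve many instances in parallel and aggregate the solutions, or search locally around the solutions found.

We show that none of these steps gains more than logarithmic factors. A polynomial gain requires building new solver instances from the answers to earlier ones, and we bound how much each such round can help.

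### 1.1 Overview of Our Results

We study *black-box* algorithms, which, like RSPM, know the separator set and otherwise learn about the class only through queries. They may put arbitrary real weights on arbitrary points. They may also evaluate hypotheses of their choice, adaptively and at any time. Only the optimization calls are counted in rounds.

**A counterexample.** The Gaussian version of RSPM uses noise of standard deviation about $\sqrt m/\varepsilon$. On parities, one of the classes for which it was proposed, privacy requires standard deviation $\Omega(m/\varepsilon)$ (Theorem 1). The Gaussian privacy theorem of [NRW19] is thus false as stated, and the bounds derived from it, including the first of their synthetic data bounds, need another argument. The example does not affect the Laplace version.

**A lower bound.** Our main result (Theorem 2) is that $r$ rounds force error $m^{\gamma_r}/\varepsilon n$ up to logarithmic factors, where
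$$\gamma_r=1+\frac1{2^r-1}=2,\ \tfrac43,\ \tfrac87,\ \dots$$
In particular, no non-adaptive algorithm can recover the $m^{3/2}$ bound. The theorem holds with a perfect oracle, for $\delta$ as large as $1/(10n)$, and on datasets that some hypothesis fits perfectly.

**An adaptive algorithm.** The restriction on rounds cannot be dropped. For every fixed $\tau>0$, an algorithm with $O(1/\tau)$ rounds has error $\tilde O(m^{1+\tau}/\varepsilon n)$ (Theorem 4). Hence the $\sqrt m$ overhead that [NRW19] asked about is avoidable. Our bounds match up to logarithmic factors for $r=1$. For $r\ge2$ they leave the exact exponent open.

### 1.2 Additional Related Work

Separator sets come from [GKS93, SKS16]. Gaussian RSPM reappears in [NRVW20, BBDSW24]. Block and Shetty [BS25] analyze a single Gaussian-perturbed call whose noise grows with the Gaussian complexity of the class. Our counterexample does not concern their calibration.

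Steinke [Ste25] solves private selection by noisy descent in a binary tree. With a separator set, each subtree can be imposed by large weights, which gives error $\tilde O(m^{3/2}/\varepsilon n)$ in $m$ rounds. Leeman and Manurangsi [LM25] make the error of selection nearly optimal, using minima over random subsets of the candidates. A weighted oracle does not directly supply such minima.

The closest lower bound is the barrier in [NRW19], which builds on Hazan and Koren [HK16]. It concerns the size of the perturbation used by perturbed risk minimizers, on a class with no small separator set. Wu [Wu26] proves lower bounds against weighted oracles in transductive online learning. As in that work, we compare a run with one on a truncated class, and we remove ties by a small perturbation. Query lower bounds are also known for privately evaluating black-box functions [LRSS25, SS25]. We know of no earlier lower bound showing that oracle access costs a private algorithm accuracy when a small separator set is available.

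Our proof borrows several other ideas. Counting rounds of parallel queries follows work on adaptive complexity such as [BS18]. Contradicting privacy by tracing an output to a record goes back to [DNRRV09]. Our knapsack lemma is related to the quadratic number of Pareto-optimal solutions in random knapsack problems [BV04], although we need it for arbitrary costs. One of its steps is an elementary form of the Alon–Yuster inequality [AY95]. The algorithm combines Gaussian smoothing of a maximum [ALST14], the isolation argument of [MVV87], and a tilting step in the spirit of stochastic localization [Eld13].

## 2 Preliminaries

We write $\log$ for the base-2 logarithm.

### 2.1 Differential Privacy Tools

Datasets $S,S'\in\mathcal X^n$ are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in\Omega]\le e^\varepsilon\Pr[\mathcal A(S')\in\Omega]+\delta$ for all neighbors and all events $\Omega$. We use three standard facts [DR14].

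1. *Composition.* The parameters of adaptively composed algorithms add.
2. *Group privacy.* If $S,S'$ differ in $g$ records, then $\Pr[\mathcal A(S)\in\Omega]\le e^{g\varepsilon}(\Pr[\mathcal A(S')\in\Omega]+g\delta)$.
3. *Gaussian mechanism.* Let $\varepsilon<1$ and $\|y-y'\|_2\le\Delta$. After adding $\mathcal N(0,\sigma^2I)$ with $\sigma\ge2\Delta\sqrt{\ln(2/\delta)}/\varepsilon$, the two vectors satisfy the $(\varepsilon,\delta)$ inequality above.

### 2.2 Statistical Queries and Separator Sets

Let $\mathcal Q$ be a class of functions $q:\mathcal X\to\{0,1\}$, thought of as losses, and write $q(S)=\frac1n\sum_{x\in S}q(x)$. An *$(\alpha,\beta)$-minimizer* outputs, on every $S$ and with probability at least $1-\beta$, some $q\in\mathcal Q$ with $q(S)\le\min_{q'}q'(S)+\alpha$.

A set $U=\{e_1,\dots,e_m\}$ is a *separator set* if the strings $(q(e_1),\dots,q(e_m))$ are distinct for distinct $q\in\mathcal Q$. We identify $q$ with this string.

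### 2.3 Oracles and Rounds

A *call* is a non-empty list of pairs $(x,w)\in\mathcal X\times\mathbb R$. Its *answer* is the lexicographically first $q\in\mathcal Q$ minimizing $\sum w\,q(x)$. An *evaluation* takes a string $q\in\mathcal Q$ and a point $x$, and returns $q(x)$.

**Definition 1.** A *black-box algorithm* is given $\mathcal X$, $U$ and $S$, and accesses $\mathcal Q$ only by calls and evaluations. It has *$r$ rounds* if its calls form at most $r$ batches, each written down before any of its answers is seen. Evaluations may be made adaptively before, between and after the batches. It has *budget $T$* if the number of evaluations plus the total length of all calls is always at most $T$.

Computation is otherwise unlimited. RSPM has one round. Its single call gives weight 1 to each record and an independent random weight $\eta_i$ to each $e_i$. With Laplace weights of scale $2m/\varepsilon$, it is $\varepsilon$-differentially private and has $\alpha=O(m^2\log(m/\beta)/\varepsilon n)$ [NRW19]. (We have doubled their scale, because replacing a record can change the difference of two losses by 2.) Their robust algorithm PRSMA, instantiated with RSPM, also has one round.

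## 3 Gaussian RSPM Is Not Private

Gaussian RSPM draws $\eta_i\sim\mathcal N(0,\sigma^2)$ with $\sigma=3.5\sqrt{m\ln(1/\delta)}/\varepsilon$. Consider the parities $q(x)=\langle q,x\rangle\bmod2$ on $\{0,1\}^m$, with the unit vectors as the separator set.

**Theorem 1.** *Let $\delta\le1/4$ and $\sigma\ge1$. If RSPM with $\mathcal N(0,\sigma^2)$ weights is $(\varepsilon,\delta)$-differentially private on parities, then $\sigma\ge\frac{2m}{3(\varepsilon+4\delta)}$. In particular, Gaussian RSPM is not $(\varepsilon,\delta)$-differentially private when $\varepsilon\le1$, $0<\delta\le\varepsilon/100$ and $m\ge30\ln(1/\delta)$.*

*Proof.* Let $S$ consist of zero vectors, and obtain $S'$ by replacing one of them with the all-ones vector. On $S$ the output has $q_i=\mathbf 1[\eta_i<0]$, so its Hamming weight is odd with probability $1/2$.

On $S'$, every string of odd weight pays an extra 1. If the output has odd weight, then flipping any one bit must raise $\langle\eta,q\rangle$ by at least 1. This requires $q_i=\mathbf 1[\eta_i<0]$ and $|\eta_i|\ge1$ for all $i$. Signs and magnitudes are independent, so the output has odd weight with probability at most $\frac12(1-\pi)^m$, where $\pi=\Pr[|\eta_1|<1]\ge2/(3\sigma)$.

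Privacy gives $1-2\delta\le e^{\varepsilon-\pi m}$, and so $\pi m\le\varepsilon+4\delta$. For the stated parameters, however, $\pi m\ge\varepsilon\sqrt{30}/5.25>1.04\,\varepsilon$. ∎

**Remark.** The proof in [NRW19, Appendix B] discards, at a cost of $\delta$, the noise vectors that have a large component along a certain shift direction. That direction depends on the output $q$. There is thus a different discarded set for each output, but $\delta$ is charged only once. Kuang, Gang and Xia [KGX26] point out a gap of the same type in another privacy analysis.

## 4 A Lower Bound for Algorithms with Few Rounds

**Theorem 2.** *There is an absolute constant $C$ for which the following holds. Let $T\ge m\ge4$ and $r\ge1$ be integers with $m^{2^{-r}}\ge(\log T)^C$. Let $\varepsilon\in(0,1]$, $n\ge m^{\gamma_r}/\varepsilon$, $\delta\le1/(10n)$ and $\mathcal X=U\cup\{\bot\}\cup[2^m]$. Let $\mathcal A$ be a black-box algorithm with $r$ rounds and budget $T$. If $\mathcal A$ is an $(\varepsilon,\delta)$-differentially private $(\alpha,1/2)$-minimizer for every class on $\mathcal X$ with separator set $U$, then*
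$$\alpha\ge\frac{m^{\gamma_r}}{\varepsilon n(\log T)^C}.$$

**Corollary 3.** *Let $T=\mathrm{poly}(m)$, $\varepsilon\le1$, $n\ge m^2/\varepsilon$ and $\delta\le1/(10n)$. The optimal error of one-round algorithms is $\tilde\Theta(m^2/\varepsilon n)$. Error $m\cdot\mathrm{polylog}(m)/\varepsilon n$ requires $\log\log m-\log\log\log m-O(1)$ rounds.*

For the second claim, apply the theorem with the largest $r$ such that $m^{2^{-r}}\ge(\log m)^{C'}$, for a large enough constant $C'$.

### 4.1 Intuition and Proof Outline

In Theorem 1 the oracle makes $m$ separate decisions. Some are nearly tied, and one record steers them into a recognizable pattern. A general algorithm has two ways to avoid this. It can change the weights, so that a difference of 1 is no longer a near tie. It can also use earlier answers to learn where the near ties are.

To handle arbitrary weights, we split a string into $B$ blocks and give each block value a hidden *size*. The records are thresholds on the total size. Whatever their weights, the answer is the cheapest string with its particular pattern of losses. We show that, for about $B^2$ consecutive thresholds, slightly exceeding the threshold permits a huge number of cheaper strings. A rare random *mark* lets a string exceed one threshold for free. Good answers are therefore marked, and the mark identifies a record.

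To handle more rounds, observe that after one round the algorithm has seen no good unmarked solution of this gadget. Such solutions can then serve as the block values of a larger gadget. This gives a tree of depth $r$. If level $j$ has $N_j$ gadgets with $B_j$ blocks each, it contributes about $N_jB_j^2$ records. Making these contributions equal gives the exponent $\gamma_r$.

The proof has three steps:

1. A private algorithm rarely outputs a string with a mark that identifies a record (Lemma 3).
2. An accurate string without such a mark solves the gadget at the root (Lemma 4).
3. Each round climbs at most one level, and the first reaches only the leaves (Lemmas 5 and 6).

For the rest of the section, $t$ is the power of two with $\log T\le t<2\log T$, and $p=T^{-4}$. By taking $C$ large, we may assume that $T$ exceeds any absolute constant. The hypothesis of Theorem 2 also gives $2^r\le\log m\le t$.

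### 4.2 A Knapsack Lemma

Let $D\in[2,T]$ be a power of two. Define $2=d_0<\dots<d_h=D$ by working down from $D$ with the rule $\log d_{i-1}=\lceil\frac12\log d_i\rceil$. Then
$$d_{i+1}\le d_i^2\le2d_{i+1},\qquad h\le\log t.\tag{1}$$
A *$D$-size* is a random variable that equals $\infty$ with probability $1-p$ and is otherwise uniform on $\mathcal D=\{0,d_0,\dots,d_h\}$.

Consider $b$ finite lists of *options*, each option having a fixed real cost. An option is either *stale*, with a fixed size in $\mathcal D$, or *fresh*, with an independent $D$-size. A *selection* takes one option from each list. Assume that distinct selections have distinct total costs. A selection of finite total size is *stuck* if every cheaper selection exceeds its total size by more than 2.

**Lemma 1.** *Let $t^7D\le b\le T$. With probability at least $1-e^{-t^2}$, no selection with at least $b/2$ fresh options and total size at most $t^2D^2$ is stuck.*

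The lemma assumes nothing about the magnitudes of the costs. Its proof is in Appendix A.

### 4.3 The Hard Class

**The tree.** Let $k=t^2$ and $B_*=(m/k)^{1/(2^r-1)}$, so that $B_*\ge t^{10}$. Round $B_*$ down to a multiple $B$ of $k$. Then
$$m^{\gamma_r}\ge B^{2^r}\ge(1-t^{-8})^t(m/k)^{\gamma_r}\ge m^{\gamma_r}/(2t^4).$$
Take a tree with leaves at level 0 and root at level $r$, in which each node at level $j\ge1$ has $B_j=B^{2^{j-1}}$ children. Divide the children of each node into $k$ equal *groups*. Level $j$ has $N_j=B^{2^r-2^j}$ nodes.

For $j\ge1$, let $D_j$ be the largest power of two with $t^9D_j\le B_j$, and let $L_j=D_j^2$. Since $N_jB_j^2=B^{2^r}$,
$$\frac{m^{\gamma_r}}{8t^{22}}\le N_jL_j\le\frac{m^{\gamma_r}}{t^{18}}.\tag{2}$$

Give each leaf its own $k$ coordinates, which is possible because $kN_0\le m$. A *value* at a node $v$ is an assignment of bits to the coordinates below $v$. A string $q\in\{0,1\}^m$ induces a value $q_v$ at every node. Likewise, a value induces *subvalues* at its own node and at all descendants. We call its subvalues at the child nodes its *children*.

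**Labels.** Each value at each node gets a random *label*. All components of all labels are independent.

- Every value at level $j$ has a *size*, which is a $D_{j+1}$-size. At the root we use $D_{r+1}=2$.
- If $j\ge1$, it also has a *pad*, uniform on $\{0,\dots,L_j\}$, and a *mark*, equal to 1 with probability $p$ and to 0 otherwise.

Every possible label has probability at least $T^{-11}$.

A value is *live* if all its subvalues have finite size. For a value $a$ at level $j\ge1$ whose children are live, let $\mathrm{load}(a)$ be the sum of the children's sizes, and let
$$\mathrm{height}(a)=\lfloor\mathrm{load}(a)/k\rfloor+\mathrm{pad}(a).$$

**The class and the dataset.** For each node $v$ at level $j\ge1$ and each $s\in\{0,\dots,L_j-1\}$, create a point $x_{v,s}$. By (2), there are $n_0\le m^{\gamma_r}\le T^2$ such points. Give them distinct, uniformly random names in $[2^m]$.

The class $\mathcal Q$ has one function for each $q\in\{0,1\}^m$. It is defined by $q(e_i)=q_i$ and
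$$q(x_{v,s})=\begin{cases}0&\text{if }q_v\text{ is live and }\mathrm{height}(q_v)-\mathrm{mark}(q_v)<s,\\1&\text{otherwise,}\end{cases}$$
and it vanishes at all other points. The mark of a live value of height $s$ at $v$ affects the loss at no point other than $x_{v,s}$.

The dataset $S$ has $g=\lfloor1/\varepsilon\rfloor$ copies of each $x_{v,s}$, and is filled up to size $n$ with copies of $\bot$. Probabilities below are over the labels, the names and the coins of $\mathcal A$.

**Clean values.** Every leaf value is *clean*. A value at level $j\ge1$ is *clean* if:

- all its children are live, and at least three quarters of them are clean;
- its height is less than $L_j$; and
- its mark is 0.

Whether a value is clean does not depend on its own size. A string *reaches level $j$* if one of its level-$j$ values is clean and live. A string that reaches level $j+1$ also reaches level $j$.

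### 4.4 Proof of the Main Theorem

**Lemma 2.** *With probability at least $1-1/T$, some $q\in\mathcal Q$ has $q(S)=0$.*

*Proof.* Call a leaf value perfect if it has size 0. Call any other value perfect if its children are perfect and it has size 0, pad 0 and mark 1. A string whose root value is perfect has zero loss.

A leaf has $2^k$ candidates for a perfect value. A node whose children each have two perfect values has at least $2^k$ candidates. Each candidate is perfect independently with probability at least $T^{-11}$. So fewer than two are perfect with probability at most $2\exp(-2^{k-1}T^{-11})\le T^{-2}$. Take a union bound over the at most $m$ nodes. ∎

For $x=x_{v,s}$, let $\Omega_x$ be the set of strings whose value at $v$ is live and has height $s$ and mark 1. Let $\Omega=\bigcup_x\Omega_x$.

**Lemma 3.** $\Pr[\mathcal A(S)\in\Omega]\le1/3$.

*Proof.* Fix $x=x_{v,s}$. Let $S^{-x}$ be $S$ with the copies of $x$ replaced by $\bot$. Let $\mathcal Q^{-x}$ be $\mathcal Q$ with every function set to 0 at $x$.

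Condition on everything except the name of $x$ and the marks of the live values of height $s$ at $v$. This determines the run of $\mathcal A$ on $S^{-x}$ with the class $\mathcal Q^{-x}$. The output of that run lies in $\Omega_x$ with probability at most $p$. The run mentions the name of $x$ with probability at most $T/(2^m-n_0)\le p$, and otherwise it is also the run with the class $\mathcal Q$. Hence $\Pr[\mathcal A(S^{-x})\in\Omega_x]\le2p$.

Applying group privacy to each fixed class and averaging gives $\Pr[\mathcal A(S)\in\Omega_x]\le e(2p+g\delta)$. The sum over $x$ is at most $e(2T^{-2}+n\delta)\le1/3$. ∎

**Lemma 4.** *If $q\notin\Omega$ and $q$ does not reach level $r$, then $q(S)\ge m^{\gamma_r}/(16t^{24}\varepsilon n)$.*

*Proof.* Call a node $v$ at level $j\ge1$ *lost* if $q_v$ is not live or has height at least $L_j$. At a lost node, $q$ has loss 1 on all $L_j$ points. Let $s_j$ be the fraction of level-$j$ nodes that are lost, and let $f_j$ be the fraction whose value is not clean.

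Since $q\notin\Omega$, a node that is not lost has mark 0. Its value is therefore clean unless more than a quarter of its children are not clean. Thus $f_j\le s_j+4f_{j-1}$, with $f_0=0$.

The root value is either not live or not clean, so $s_r=1$ or $f_r=1$. In both cases $\sum_js_j\ge4^{-r}\ge t^{-2}$. The claim follows from $n\,q(S)\ge g\sum_js_jN_jL_j$, inequality (2), and $g\ge1/(2\varepsilon)$. ∎

It remains to show that the output rarely reaches level $r$. For $0\le j\le r$, call the following random variables *$j$-hidden*:

- the sizes of the clean values at level $j$;
- the labels of all higher-level values that have a clean subvalue at level $j$.

Let $\mathcal F_j$ consist of all other label components, the names, and the coins of $\mathcal A$. Which level-$j$ values are clean is determined by the labels below level $j$ and the pads and marks at level $j$. None of these is $j$-hidden. So, given $\mathcal F_j$, the $j$-hidden variables are independent and have their original distributions.

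**Lemma 5.** *Let $j<r$. Condition on $\mathcal F_j$ and fix a call. Its answer reaches level $j+1$ with probability at most $T^{-3}$.*

*Proof.* Add $\iota2^{-i}$ to the weight of each $e_i$, where $\iota>0$ is small and depends only on the call. There are finitely many possible loss patterns. We can therefore choose $\iota$ so that the answer is unchanged and distinct strings have distinct objective values, whatever their loss patterns.

*The knapsack instances.* Make a list for each level-$j$ node $c$. Its fresh options are the clean values at $c$. Its stale options are the live values at $c$ that are not clean. The cost of an option is its contribution to the objective from the coordinates below $c$ and from the points $x_{u,s}$ with $u$ in the subtree rooted at $c$, computed as if its size were finite.

The lists, the costs and the stale sizes are determined by $\mathcal F_j$. The fresh sizes are independent $D_{j+1}$-sizes. A group has $B_{j+1}/k\ge t^7D_{j+1}$ lists, so Lemma 1 applies to it. Except with probability $me^{-t^2}$, its conclusion holds for every group of level-$j$ nodes. Condition on level-$j$ sizes for which this is so.

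*Many cheaper strings.* Fix a string $q$ and a node $v$ at level $j+1$. Condition also on the labels of the values of $q$ at $v$ and its ancestors, and suppose that $q_v$ is clean and live.

We have $\mathrm{load}(q_v)<kL_{j+1}=t^2D_{j+1}^2$. Moreover, in more than $k/2$ of the groups under $v$, at least half of the children of $q_v$ are clean. In each of these groups, Lemma 1 provides a cheaper selection whose total size is larger by at most 2.

Fix such replacements in $k/2$ of these groups, and apply any non-empty subset of them. This gives $2^{k/2}-1$ strings $q'$. For each, the children of $q'_v$ are live and have smaller total cost, and $\mathrm{load}(q'_v)\le\mathrm{load}(q_v)+k$. Each $q'_v$ keeps a clean child in an untouched group. At $v$ and at each ancestor, the values of these strings differ from each other and from the value of $q$. Their labels are therefore $j$-hidden and still independent.

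*A cheaper string with the same losses.* Call $q'$ a *twin* of $q$ if:

- $q'_v$ has the same size as $q_v$, has mark 1, and has height $\mathrm{height}(q_v)+1$;
- at every proper ancestor of $v$, the values of $q'$ and $q$ have the same label.

The pad needed at $v$ is $\mathrm{height}(q_v)+1-\lfloor\mathrm{load}(q'_v)/k\rfloor$, which lies in $\{0,\dots,L_{j+1}\}$. So each $q'$ is a twin independently with probability at least $T^{-11r}$.

A twin has the same losses as $q$ at the points of $v$, because its mark cancels its extra height. At each ancestor it has the same liveness, load and label, and hence the same losses. The two objective values thus differ only through the costs of the children at $v$, and the twin's is smaller. So a string with a twin is not the answer.

Since $k=t^2$ and $r\le\log t$, there is no twin with probability at most
$$\exp\big(-(2^{k/2}-1)T^{-11r}\big)\le e^{-T^2}.$$
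A union bound over $q$ and $v$ gives total failure probability at most $me^{-t^2}+m2^me^{-T^2}\le T^{-3}$. ∎

**Lemma 6.** *The output of $\mathcal A(S)$ reaches level $r$ with probability at most $1/T$.*

*Proof.* Let $E_j$ be the event that no answer in rounds $1,\dots,j$ reaches level $j$. The event $E_0$ holds vacuously.

Let $\mathcal Q_j$ be the class obtained by changing the size of every clean level-$j$ value to $\infty$. In $\mathcal Q_j$ no value with such a subvalue is live, so $\mathcal Q_j$ is determined by $\mathcal F_j$. A string that does not reach level $j$ defines the same function in $\mathcal Q$ and in $\mathcal Q_j$. (Reaching a level always refers to the true labels.)

Consider the *shadow run* of $\mathcal A(S)$ with the class $\mathcal Q_j$. Stop it when batch $j+1$ has been written or, if $j=r$, when it has produced its output. This run is determined by $\mathcal F_j$. It receives, evaluates or outputs at most $T+1$ strings. Given $\mathcal F_j$, each of them reaches level $j$ with probability at most $mp$. Let $G_j$ be the event that none does. Then $\Pr[\neg G_j]\le2T^{-2}$.

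On $E_j\cap G_j$, the real and shadow runs agree up to the stopping point, by induction on their steps. An evaluation concerns a string that does not reach level $j$, so it has the same result in both runs. For a call in rounds $1,\dots,j$, neither the real answer nor the shadow answer reaches level $j$. Each of these two strings therefore has the same objective value in both classes. Since each is the lexicographically first minimizer in one of the classes, they are equal.

Now let $j<r$. By Lemma 5, except with probability $T^{-2}$, no call in the shadow run's batch $j+1$ has an answer in $\mathcal Q$ that reaches level $j+1$. On $E_j\cap G_j$ this batch is the real one, and the earlier answers do not even reach level $j$. Hence $\Pr[\neg E_{j+1}]\le\Pr[\neg E_j]+3T^{-2}$.

Finally, on $E_r\cap G_r$ the real output is the shadow output, which does not reach level $r$. The total failure probability is at most $(3r+2)T^{-2}\le1/T$. ∎

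*Proof of Theorem 2.* The output $q$ is $\alpha$-accurate with probability at least $1/2$. By Lemmas 2, 3 and 6, with probability at least $\frac12-\frac13-\frac2T>0$ it is $\alpha$-accurate, the minimum loss is 0, $q\notin\Omega$, and $q$ does not reach level $r$. Lemma 4 then gives $\alpha\ge m^{\gamma_r}/(16t^{24}\varepsilon n)$. ∎

## 5 An Adaptive Algorithm

We now show that the exponent in any lower bound of this kind must tend to 1. As with RSPM, the privacy guarantee assumes a correct oracle.

In this section we write members of $\mathcal Q$ as vectors in $\{\pm1\}^m$, and $d(\cdot,\cdot)$ is Hamming distance. Let $\ell(q)=n\,(q(S)-\min_{q'}q'(S))$. For any $\phi\in\mathbb R^m$, one call computes
$$\mathcal O(\phi)\in\arg\max_{q\in\mathcal Q}\ \langle\phi,q\rangle-\ell(q).$$

The idea is to release averages of randomly perturbed answers. Stronger perturbations make the average less sensitive, but they also scatter the answers. A tilt toward the previous release holds the answers together, so the perturbation can grow in each round.

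> **Algorithm Localize**
>
> **Given:** $\tau\in(0,1)$, a noise parameter $\kappa$, and $\delta_0>0$. **Input:** a dataset $S$.
>
> Set $z=(1,\dots,1)$ and $\rho=m$. While $\rho\ge1$, run the following *phase*.
>
> 1. Set $a=(m^{1+\tau}/\rho)^{1/5}$, $\lambda=\kappa a^5$, $\sigma=\kappa a^4$ and $N=2+\lceil2\log m/\log a\rceil$. Set $\Delta_s=\kappa a^{s+1-N}$ and $\mu_s=\Delta_s\Delta_{s-1}/\kappa$.
> 2. Draw $\theta\sim\mathcal N(0,\sigma^2I)$ and set $y_0=0$.
> 3. For $s=1,\dots,N$: let $\bar q_s$ be the average of $\mathcal O(\lambda z+\theta+\mu_sy_{s-1}+\Delta_s\xi)$ over $\lceil2m\Delta_s^2\ln(2m/\delta_0)\rceil$ independent draws $\xi\sim\mathcal N(0,I)$, and release $y_s=\bar q_s+\mathcal N(0,(\kappa/\Delta_s)^2I)$.
> 4. Set $z=\mathrm{sign}(y_N)$ and $\rho=\rho/a$.
>
> **Output** a member of $\mathcal Q$ nearest to $z$, found by one data-free call.

**Theorem 4.** *Fix $\tau\in(0,1)$. Let $\varepsilon\le1$ and $\delta\le1/2$, with $1/\varepsilon,1/\delta\le\mathrm{poly}(m)$. For suitable $\kappa$ and $\delta_0$, Localize is $(\varepsilon,\delta)$-differentially private and makes $\mathrm{poly}(m)$ calls in $O(1/\tau)$ rounds. As $m\to\infty$, it is an $(\alpha,o(1))$-minimizer with*
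$$\alpha=O_\tau\left(\frac{m^{1+\tau}\sqrt{\log(1/\delta)}}{\varepsilon n}\right).$$

*Proof.* **Rounds.** Initially $a=m^{\tau/5}$, and each phase replaces $a$ by $a^{6/5}$. So there are $J=O(\log(2/\tau))$ phases. Summing a geometric series, the total number of releases is $R=O(1/\tau)$. Each release uses one round, and $R$ depends only on $m$ and $\tau$. Set $\delta_0=\delta/(3R)$ and $\kappa=6R\sqrt{\ln(2/\delta_0)}/\varepsilon$. The number of calls is then polynomial.

**Privacy.** Let $V_S(\phi)=\max_q\langle\phi,q\rangle-n\,q(S)$. Gaussian integration by parts gives
$$\mathbb E\,\mathcal O(\phi+\Delta\xi)=\mathbb E\,\nabla V_S(\phi+\Delta\xi)=\tfrac1\Delta\,\mathbb E[\xi\,V_S(\phi+\Delta\xi)].$$
For neighbors, $|V_S-V_{S'}|\le1$. Testing against unit vectors shows that the two means are within $1/\Delta$ in Euclidean norm.

Fix $\theta$ and the earlier releases. By Hoeffding's inequality in each coordinate, $\bar q_s$ is within $1/\Delta_s$ of its mean except with probability $\delta_0$. So independent computations on $S$ and $S'$ give averages within $3/\Delta_s$ of each other, except with probability $2\delta_0$. By the Gaussian mechanism, each release is $(\varepsilon/R,3\delta_0)$-differentially private. Composition gives the claim.

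**Accuracy.** Let $W=\kappa m^{1+\tau}$, so that $\lambda\rho=W$ in every phase. We show by induction that, with probability $1-o(1)$, after $j$ phases some $q^\circ\in\mathcal Q$ has $d(q^\circ,z)\le\rho$ and $\ell(q^\circ)\le3jW$. This holds for $j=0$. At the end $\rho<1$, so $z=q^\circ$ and the error is at most $3JW/n$, as required.

Suppose the statement holds after $j$ phases. If $\|\psi\|_\infty\le\lambda/2$, then comparison with $q^\circ$ shows that $\mathcal O(\lambda z+\psi)$ lies in
$$K=\{q\in\mathcal Q:\ \ell(q)+\lambda\,d(q,z)\le3(j+1)W\}.$$
Each perturbation $\psi$ in the next phase is the sum of a vector bounded by $\kappa a$ in each coordinate and a Gaussian vector of coordinate variance at most $3\lambda^2/a^2$. Since $a\ge m^{\tau/5}$, all of them satisfy $\|\psi\|_\infty\le\lambda/2$ with probability $1-o(1)$. It therefore suffices to analyze the phase with the oracle restricted to $K$.

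Let $G(\psi)=\max_{q\in K}\langle\lambda z+\psi,q\rangle-\ell(q)$, and let $q^*$ be the maximizer at $\psi=\theta$. Put $A_s=\mathbb E\|\bar q_s-q^*\|_1$. Members of $K$ are within distance $3(j+1)\rho$ of $z$, so
$$w:=\mathbb E\max_{q\in K}\langle\xi,q\rangle=O_\tau(\rho\sqrt{\log m}).$$

For $s=1$, note that a non-constant coordinate $i$ of the maximizer is decided by comparing $\psi_i$ with a threshold. This threshold is a 1-Lipschitz function of the other coordinates in $\ell_1$. So adding $\Delta_1\xi$ to $\theta$ changes coordinate $i$ only if $\theta_i$ is within $\Delta_1\|\xi\|_1$ of its threshold, which has probability at most $m\Delta_1/\sigma$. Since $\Delta_1\le\kappa/m^2$, we get $A_1\le2/a^4$.

For $s\ge2$, each answer $q$ is the maximizer at $\theta+\mu_s\bar q_{s-1}+\zeta$, where $\zeta\sim\mathcal N(0,2\Delta_s^2I)$ is independent of $(\theta,\bar q_{s-1})$. Comparing $q$ with $q^*$ gives
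$$\mu_s\langle\bar q_{s-1},q^*-q\rangle\le G(\theta+\zeta)-G(\theta)-\langle\zeta,q^*\rangle.$$
The inner product on the left is at least $\|q^*-q\|_1-2\|\bar q_{s-1}-q^*\|_1$. On the right, $\theta+\zeta$ is distributed as $\sigma'\xi$ with $0\le\sigma'-\sigma\le\Delta_s^2/\sigma$, and
$$G(\sigma'\xi)\le G(\sigma\xi)+(\sigma'-\sigma)\max_{q'\in K}\langle\xi,q'\rangle.$$
So the right side has expectation at most $w\Delta_s^2/\sigma$, and
$$A_s\le2A_{s-1}+\frac{w\Delta_s^2}{\sigma\mu_s}=2A_{s-1}+\frac w{a^3}.$$

As $N=O(1/\tau)$, it follows that $A_N=O_\tau(\rho\sqrt{\log m}/a^3)$. The noise in $y_N$ has standard deviation $1/a$, so with probability $1-o(1)$ it is smaller than $1/2$ in every coordinate. In that case $d(\mathrm{sign}(y_N),q^*)\le2\|\bar q_N-q^*\|_1$. By Markov's inequality, this is at most $\rho/a$ with probability $1-o(1)$. Since $q^*\in K$, the induction is complete. ∎

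## 6 Conclusion and Open Questions

Up to logarithmic factors, a single Laplace-perturbed call is as accurate in the worst case as any polynomial number of parallel calls. Every fixed number of rounds leaves a polynomial gap to the exponential mechanism.

For fixed $r\ge2$, the optimal exponent lies between $1+1/(2^r-1)$ and $1+O(1/r)$. Which is closer to the truth, and is $4/3$ attainable in two rounds? Our algorithm makes many calls per round, so we also do not know whether a constant total number of calls can improve polynomially on RSPM. Finally, the hard class is random and is accessed as a black box. It would be useful to know which natural classes allow a single perturbed call to do better.

## Appendix A: Proof of Lemma 1

We may assume that no list is empty. The plan is to find many lists that offer, in effect, a choice between size 0 and a cheaper option of size $d_i$. A stuck selection must take all such options of size $d_0$. Exchanges then force it to take most of those of size $d_1$, and so on, until its total size is too large.

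**Step 1: Setting aside the stale options.** For $\Lambda\in[-\infty,\infty)^{\mathcal D}$, define the *ceiling* of list $c$ by
$$u_c=\min\{\mathrm{cost}(o)+\Lambda_{\mathrm{size}(o)}:\ o\text{ a stale option of list }c\},$$
where $\min\emptyset=\infty$. Let $M=1/p$. Let $M_c$ be the number of fresh options in list $c$ of cost at most $u_c$, capped at $M$. Call the vector $(M_c)_c$ a *profile*. The set of profiles does not depend on the random sizes.

Each $M_c$ is a minimum over $d\in\mathcal D$ of a non-decreasing function of $\Lambda_d$ with values in $\{0,\dots,M\}$. For each $d$, the vector of these $b$ functions takes at most $bM+1$ values. Hence there are at most $(bM+1)^{h+2}\le e^{t^2}$ profiles.

To a stuck selection $(o_c)_c$ we associate the following $\Lambda$. Let $\Lambda_d$ be the maximum of $\mathrm{cost}(o_c)-\mathrm{cost}(o)$ over all lists $c$ with $o_c$ fresh and all stale options $o$ of size $d$ in the same list. Here $\max\emptyset=-\infty$. The resulting ceilings have two properties.

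- **(a)** If $o_c$ is fresh, then $\mathrm{cost}(o_c)\le u_c$.
- **(b)** If list $c$ has a fresh option $f$ of size 0 and cost at most $u_c$, then $o_c$ is fresh.

Property (a) follows from the definitions. For (b), suppose that $o_c$ is stale and has size $d$. Then $\mathrm{cost}(f)\le\mathrm{cost}(o_c)+\Lambda_d$. So $\Lambda_d$ is finite, and it is attained by a stale option $o'$ of size $d$ in another list $c'$. Replace $o_c$ by $f$ and $o_{c'}$ by $o'$. Neither the total cost nor the total size increases. Since total costs are distinct, the new selection is cheaper, a contradiction.

It now suffices to fix a profile and prove the following: except with probability $(h+1)e^{-8t^2}$, it is not the profile of a stuck selection with at least $b/2$ fresh options and total size at most $t^2D^2$. The lemma then follows by a union bound over profiles.

**Step 2: Small profiles.** Suppose that $\sum_cM_c<bM/4$. By (a), a list with $o_c$ fresh either has $M_c=M$ or has a finite size among its $M_c$ cheapest fresh options. These events are independent across lists and have probability at most $pM_c$. Their expected number is less than $b/4$. By Hoeffding's inequality, at least $b/2$ of them occur with probability at most $e^{-b/8}\le e^{-8t^2}$.

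From now on, assume that $\sum_cM_c\ge bM/4$.

**Step 3: Items and their gains.** Call list $c$ an *$i$-item* if exactly two of its $M_c$ cheapest fresh options have finite size, the cheaper of the two has size $d_i$, and the other has size 0. The *gain* of the item is the difference of these two costs.

Let $P_c(g)$ be the number of unordered pairs, among those $M_c$ options, whose costs differ by at most $g$. For every $i$, the expected number of $i$-items with gain at most $g$ is
$$F(g)=\sum_{c:\,M_c\ge2}\pi_cP_c(g),\qquad\pi_c=\frac{p^2(1-p)^{M_c-2}}{(h+2)^2}\in\Big[\frac{p^2}{3(h+2)^2},\ p^2\Big].$$

The function $F$ is a right-continuous step function with $F(0)=0$. Two different lists cannot contain pairs with the same cost difference, because two selections would then have equal cost. So each jump of $F$ comes from one list and is at most 1.

By convexity, $\sum_c\binom{M_c}2\ge bM^2/64$. Since $t$ is large and $h\le\log t$,
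$$F(\infty)\ge\frac b{192(h+2)^2}\ge4t^6D.\tag{3}$$

We also claim that, for $g>0$ and every integer $1\le K\le D$,
$$F(Kg)\le(2K+1)F(g)+1.\tag{4}$$
To see this, cut the real line into half-open intervals of length $g$. Let $\nu_l$ count the costs of the $M_c$ options that lie in interval $l$. Then
$$2P_c(Kg)+M_c\le\sum_{|l-l'|\le K}\nu_l\nu_{l'}\le(2K+1)\sum_l\nu_l^2\le(2K+1)(2P_c(g)+M_c).$$
Thus $P_c(Kg)\le(2K+1)P_c(g)+KM_c$. Inequality (4) follows because $K\sum_c\pi_cM_c\le Dbp\le1$.

**Step 4: Gain thresholds.** Let $A=32t^2$ and $g_0=0$. For $i<h$, let $g_i'$ be the least $g$ with $F(g)\ge F(g_i)+Ad_i$, and set $g_{i+1}=d_ig_i'$.

To check that these thresholds exist, put $\varphi_i=F(g_i)/d_i+A$. If $d_i\varphi_i\le F(\infty)$, then $g_i'$ exists and $F(g_i')\le d_i\varphi_i+1$. By (4) and (1),
$$F(g_{i+1})\le(2d_i+1)(d_i\varphi_i+1)+1\le3d_i^2\varphi_i\le6d_{i+1}\varphi_i,$$
so $\varphi_{i+1}\le7\varphi_i$. Inductively, $\varphi_i\le7^hA\le32t^5\le t^6$. By (3), all the thresholds exist, and $F(\infty)-F(g_h)\ge3t^6D$.

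The number of $i$-items with gain in a given interval is a sum of independent indicators. If its mean is $\mu$, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$. The means we need are all at least $2A=64t^2$. So, except with probability $(h+1)e^{-8t^2}$:

- **(c)** For each $i<h$, there are at least $d_i$ different $i$-items with gain in $(g_i,g_i']$.
- **(d)** There are more than $t^6D$ different $h$-items with gain above $g_h$.

**Step 5: Exchanges.** Assume (c) and (d), and consider a stuck selection with our profile. By (b), it chooses a fresh option in every item. That option has finite size. It also costs no more than the item's option of size 0, since otherwise switching would lower the cost without raising the size. So it is one of the item's two options. Call the item *taken* if the cheaper one is chosen.

We claim that every $i$-item with gain above $g_i$ is taken. For $i=0$, taking an untaken item would lower the cost and add only 2 to the size.

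Suppose the claim holds for some $i<h$, and that an $(i+1)$-item with gain above $g_{i+1}$ is untaken. By (c), there are $d_i$ taken $i$-items with gain at most $g_i'$. Switch them to their options of size 0, and take the $(i+1)$-item. The total cost falls, because $g_{i+1}=d_ig_i'$. The total size changes by $d_{i+1}-d_i^2\le0$. This is impossible for a stuck selection, which proves the claim.

By (d), the selection takes more than $t^6D$ options of size $D$. Its total size therefore exceeds $t^2D^2$. ∎
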